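\documentclass[review]{elsarticle}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Nearly linear time algorithms for the Fermat--Weber problem in $\ell_p$, $1<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that, for every fixed $1<p<\infty$, a weighted sum of $\ell_p$ distances to $m$ points of $\R^d$ can be minimized to relative error $\epsilon$ in $md\log^{O(1)}(md/\epsilon)$ operations. The model is real arithmetic with three fixed scalar functions at unit cost. To our knowledge, within this range such a bound was known only for $p=2$. For $p\le2$ the algorithm is a deterministic inertial iteration of a smoothed Weiszfeld mapping with Halpern restarts. It needs $O(\log^4(1/\epsilon))$ evaluations of the mapping, independently of the data, in every $2$-uniformly convex Banach space. For $p>2$ we prove that schemes which only form linear combinations of values of this mapping need a power of $1/\epsilon$ evaluations in high dimension. In that range we obtain the nearly linear bound, in expectation, by a resolvent algorithm.
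\end{abstract}

\begin{keyword}
Fermat--Weber problem \sep Weiszfeld mapping \sep Inertial algorithm \sep Halpern algorithm \sep Resolvent \sep Complexity
\MSC[2020] 90C25 \sep 90B85 \sep 47J26 \sep 68Q25
\end{keyword}

\end{frontmatter}

\section{Introduction-Preliminaries}
Let $X$ be a real reflexive Banach space, let $a_1,\dots,a_m\in X$, and let $\omega_1,\dots,\omega_m$ be positive weights with sum $1$. We study the Fermat--Weber (or geometric median) problem
\begin{equation}\label{FW}
f^*:=\min_{x\in X}f(x),\qquad f(x):=\sum_{i=1}^m\omega_i\|x-a_i\|.
\end{equation}
For $0<\epsilon\le1/2$, a point $x$ is an \emph{$\epsilon$-solution} if $f(x)\le(1+\epsilon)f^*$. The main case is $X=\ell_p^d$, that is, $\R^d$ with the $\ell_p$ norm. In Euclidean space, Weiszfeld \cite{W} treated \eqref{FW} as a fixed point problem for the mapping
\begin{equation}\label{Wmap}
Tx=\Big(\sum_i\frac{\omega_i}{\|x-a_i\|}\Big)^{-1}\sum_i\frac{\omega_ia_i}{\|x-a_i\|}.
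\end{equation}
Beck and Sabach \cite{BS} proved sublinear rates, with constants depending on the data, for its Picard iteration and for an accelerated variant.

Inertial extrapolation is a common way to speed up fixed point iterations. Building on Halpern \cite{H}, Kim and Xu \cite{KX} and Maing\'e \cite{Ma}, Tan, Zhou and Li \cite{TZL} considered the algorithm
\begin{equation}\label{TZL}
\left\{\begin{array}{l}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_n=\psi_nw_n+(1-\psi_n)Tw_n,\\
x_{n+1}=\nu_nu+(1-\nu_n)y_n,
\end{array}\right.
\end{equation}
and a viscosity version, for nonexpansive $T$. They tested both on \eqref{Wmap} and reported fast convergence of the latter. However, \eqref{Wmap} need not be nonexpansive, and no rate is proved in \cite{TZL}. This raises two questions. How much can inertia gain on problem \eqref{FW}? And does the gain persist in the Banach spaces for which the algorithm of \cite{KX} was designed?

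For the Euclidean norm, the benchmark is an interior point method of Cohen, Lee, Miller, Pachocki and Sidford.

\begin{theorem}[\cite{CLMPS}]\label{CL}
If $X=\ell_2^d$, an $\epsilon$-solution of \eqref{FW} can be computed, with constant probability, in time $O(md\log^3(m/\epsilon))$.
\end{theorem}

Its proof uses the fact that the Hessian of a smoothed objective is comparable to a multiple of the identity minus a matrix of rank one. This fails for other $\ell_p$ norms, which are classical in location theory. Weiszfeld type algorithms for these norms were studied in \cite{MV,BL}, and a polynomial time interior point method was given in \cite{XY}. General interior point and cutting plane bounds exceed the input size $md$ by polynomial factors, while general first order bounds contain a power of $1/\epsilon$. We know of no earlier analogue of Theorem \ref{CL} for any $p\in(1,\infty)$ other than $2$.

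We obtain such an analogue for all these exponents, and we determine for which of them inertia suffices.
\begin{enumerate}[(a)]
\item In a $2$-uniformly convex space, an inertial algorithm finds an $\epsilon$-solution with $O(\log^4(1/\epsilon))$ evaluations of a smoothed Weiszfeld mapping. In $\ell_p^d$, for fixed $1<p\le2$, it is deterministic and takes $O(md\log^5(1/\epsilon))$ operations (Theorem \ref{thmA}).
\item In $\ell_p^d$ with $2\le p<\infty$, a resolvent algorithm takes $md\,(p\log(md/\epsilon))^{O(1)}$ expected operations (Theorem \ref{thmB}).
\item Schemes that form only convex combinations of values of the mapping need order $1/\epsilon$ evaluations, even on the line. For $p>2$, arbitrary linear combinations still need order $\epsilon^{-(p-2)/(2p+2)}$ evaluations in high dimension (Section \ref{sec3}).
\end{enumerate}
An \emph{operation} is an exact arithmetic operation or comparison of real numbers, a random draw, or an evaluation of $\exp$, $\log$ or the scalar function $R_1$ defined below, which is the inverse of an elementary function. We do not study bit complexity.

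Fix $1<p<\infty$ and $q=p/(p-1)$. For $\rho>0$, $s\ge0$ and $r>0$, let
\[
\phi_\rho(s,r)=\frac{s^p}{p\,r^{p-1}}+\frac{r+\rho e^{1-r/\rho}}{q},\qquad H_\rho(s)=\min_{r>0}\phi_\rho(s,r).
\]
The minimum is attained at the unique root $r=R_\rho(s)=\rho R_1(s/\rho)$ of $(s/r)^p+e^{1-r/\rho}=1$. When $\rho$ is fixed, we write $r_i(x)=R_\rho(\|x-a_i\|)$ and
\[
\Phi(x,r)=\sum_i\omega_i\phi_\rho(\|x-a_i\|,r_i),\qquad f_\rho(x)=\min_r\Phi(x,r)=\Phi(x,r(x)),\qquad f_0=f.
\]
The \emph{smoothed Weiszfeld mapping} of a uniformly convex space is the weighted $p$-mean
\begin{equation}\label{Trho}
T_\rho w=\operatorname*{argmin}_y\Phi(y,r(w))=\operatorname*{argmin}_y\sum_i\frac{\omega_i}{r_i(w)^{p-1}}\|y-a_i\|^p .
\end{equation}
In $\ell_p^d$ it is computed one coordinate at a time. For $p=2$ in Euclidean space it tends to \eqref{Wmap} as $\rho\to0$, and it is a smooth version of the mapping of \cite{PKH}, which uses the radii $\max\{\rho,\|w-a_i\|\}$.

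Let $\B(x,s)$ denote the closed ball, and put $D_x(s)=f_\rho(x)-\min_{\B(x,s)}f_\rho$. We use the following facts.
\begin{enumerate}[(1)]
\item $R_\rho(s)\ge\max\{s,\rho\}$, the functions $R_\rho(s)$ and $s/R_\rho(s)$ increase, and $R_\rho$ is $1$-Lipschitz. Indeed, with $\beta=e^{1-r/\rho}$ we have $s=r(1-\beta)^{1/p}$, so $ds/dr\ge(1-\beta)^{-1/q}(1-\beta/q)\ge1$.
\item $s\le H_\rho(s)\le s+\rho e^{1-s/\rho}$, by Young's inequality and the choice $r=s$. Also $H_\rho'=(s/R_\rho)^{p-1}\in[0,1]$, so $f_\rho$ is $1$-Lipschitz.
\item $\Phi$ is a sum of perspectives of convex functions, so it is jointly convex in $(x,r,\rho)$. Hence $f_\rho(x)$ is jointly convex on $X\times[0,\infty)$. It is nondecreasing in $\rho$.
\item $D_x$ is concave and nondecreasing, and $0\le D_x(s)\le s$.
\item $\|x-y\|\le f(x)+f(y)$. The centroid $x_0=\sum_i\omega_ia_i$ is within $f^*$ of every minimizer, so $f(x_0)\le2f^*$.
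\end{enumerate}
The space $X$ is \emph{$2$-uniformly convex} with constant $\kappa>0$ if
\begin{equation}\label{2uc}
\Big\|\frac{x+y}2\Big\|^2+\kappa\Big\|\frac{x-y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2,\qquad\forall x,y\in X.
\end{equation}

\begin{lemma}[\cite{BCL}]\label{lemBCL}
For $1<p\le2$, the spaces $L^p$ and the Schatten classes $S_p$ satisfy \eqref{2uc} with $\kappa=p-1$.
\end{lemma}

A symmetric matrix $A$ is \emph{diagonally dominant} if $A_{kk}\ge\sum_{l\ne k}|A_{kl}|$ for all $k$.

\begin{lemma}[\cite{ST}]\label{lemST}
Let $A$ be a positive definite diagonally dominant matrix of order $N\ge2$ with $Z$ nonzero entries, let $b\in\R^N$ and let $0<\delta\le1/2$. A randomized algorithm with expected time $O(Z\log^{O(1)}N\log(1/\delta))$ returns, with probability at least $1/2$, a vector $\zeta$ with $\|\zeta-A^{-1}b\|_A\le\delta\|A^{-1}b\|_A$. Here $\|\zeta\|_A^2=\zeta^\top A\zeta$.
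\end{lemma}

\section{Inertial Weiszfeld and resolvent algorithms with Halpern restarts}\label{sec2}
In this section, we first reduce \eqref{FW} to a local problem and then solve the local problem in two ways. If $f(x_0)=0$ there is nothing to do, so we scale the data to have $f(x_0)=1$. Then $f^*\ge1/2$.

Let $0<\eta\le\rho\le1/2$ and $0<\alpha\le1$. A \emph{local step of quality $\alpha$} takes a point $y$ with $f_\rho(y)\le4$ and returns two points $\bar y,y^+$ such that
\begin{equation}\label{local}
f_\rho(y^+)\le f_\rho(\bar y)\le f_\rho(y),\qquad f_\rho(\bar y)-f_\rho(y^+)\ge\alpha\big(D_{\bar y}(\rho)-\eta\big).
\end{equation}

\begin{theorem}\label{thmH}
Let $X$ be reflexive, $1<p<\infty$ and $0<\epsilon\le1/2$. Put
\[
l=\lceil\log_2(16/\epsilon)\rceil,\qquad K=\lceil8\log(48l/\epsilon)\rceil,\qquad\eta=\epsilon^2/(2^{13}Kl).
\]
Suppose that a local step of quality $\alpha$ is available for every $\rho\in[\eta,1/2]$, and let $J=\lceil3K\alpha^{-1}\log(4/\eta)\rceil$. Start from the centroid $x_0$ and $\rho_0=1/2$. Given $(x_n,\rho_n)$, set $y_0=x_n$ and let $(\bar y_j,y_{j+1})$ be the output of the local step for $f_{\rho_n}$ at $y_j$, for $0\le j\le J$. Define
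\begin{equation}\label{outer}
(x_{n+1},\rho_{n+1})=\begin{cases}\big(\tfrac12x_n+\tfrac12\bar y_j,\ 2\rho_n\big),&\text{if }\|\bar y_j-x_n\|\ge K\rho_n\text{ for some }j,\\ (\bar y_J,\ \rho_n/2),&\text{otherwise.}\end{cases}
\end{equation}
Stop when the second case has occurred $l$ times. Then the last iterate is an $\epsilon$-solution, and $O(\alpha^{-1}\log^3(1/\epsilon))$ local steps are used.
\end{theorem}

\begin{proof}
Let $F_n=f_{2\rho_n}(x_n)$, so that $F_0\le1+e$. Consider a round with $F_n\le4$ and $\rho=\rho_n\in[\epsilon/32,1/2]$.

In the first case, $K\rho\le8$ by fact (5). Since $K\ge32$, we get $\rho_{n+1}\le1/2$. The number $s_i=\frac12(\|x_n-a_i\|+\|\bar y_j-a_i\|)$ is at least $\|x_{n+1}-a_i\|$ and at least $K\rho/2$. By fact (2),
\begin{equation}\label{up}
F_{n+1}\le\sum_i\omega_iH_{4\rho}(s_i)\le\tfrac12\big(f(x_n)+f(\bar y_j)\big)+4\rho e^{1-K/8}\le F_n+\frac{\epsilon}{8l}.
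\end{equation}

In the second case, put $e_j=f_\rho(\bar y_j)-\min_{\B(x_n,(K+1)\rho)}f_\rho$. This ball contains $\B(\bar y_j,\rho)$ and is contained in $\B(\bar y_j,3K\rho)$. Hence $e_j/(3K)\le D_{\bar y_j}(\rho)\le e_j$. By \eqref{local},
\[
e_{j+1}\le\Big(1-\frac{\alpha}{3K}\Big)e_j+\alpha\eta,
\]
and therefore $D_{\bar y_J}(\rho)\le e_J\le4K\eta$. Let $y$ be the midpoint of $x_n$ and a minimizer of $f$. Fact (3) gives $f_\rho(y)\le\frac12(F_n+f^*)$, and fact (5) gives $\|y-\bar y_J\|\le8$. Since $D_{\bar y_J}(8)\le32K\eta/\rho\le\epsilon/(8l)$, we obtain
\begin{equation}\label{down}
F_{n+1}-f^*\le\tfrac12(F_n-f^*)+\frac{\epsilon}{8l}.
\end{equation}

As long as $\rho_n\le\rho_0$, the first case has not occurred more often than the second. By induction, there are at most $2l$ rounds, and in each of them $F_n\le1+e+\epsilon/4<4$ and $\epsilon/32\le2^{-l}\le\rho_n\le1/2$. At the end, \eqref{up} and \eqref{down} give $f(x_n)-f^*\le4\cdot2^{-l}+\epsilon/4\le\epsilon f^*$. The number of local steps is at most $2l(J+1)$.
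\end{proof}

\begin{remark}
The first case of \eqref{outer} is a Halpern step with anchor $x_n$ and weight $1/2$. No data point is close to both ends of a long segment, and this is why the smoothing radius can be doubled at almost no cost.
\end{remark}

We now give an inertial local step. It has positive parameters $\vartheta$, $c_0$, $N_0$ and $M$. Put $\mu=c_0\eta^2$. The mapping \eqref{Trho} need not be evaluated exactly: below, $Tw$ denotes any point with
\begin{equation}\label{inexact}
\Phi(Tw,r(w))\le\min\big\{f_\rho(w),\ \Phi(T_\rho w,r(w))+\mu\big\}.
\end{equation}
In particular $f_\rho(Tw)\le f_\rho(w)$.
\begin{enumerate}[(S1)]
\item Let $n=\lceil M\log(4/\mu)\rceil+1$ and $y_0=y$. For $j<n$, compute $y_{j+1}=Ty_j$ and $\Delta_j=f_\rho(y_j)-f_\rho(y_{j+1})$. If some $\Delta_j\le\mu$, return $\bar y=y^+=y_j$. Otherwise choose $j<n$ with $f_\rho(y_j)-f_\rho(y_n)\ge M\Delta_j$, and put $x=y_j$ and $z=y_n$.
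\item While $s=\|z-x\|\le\rho/8$, form the two inertial points
\[
w=z+\delta(z-x),\qquad\delta\in\{2,-4\},
\]
and compute $Tw,\dots,T^{N_0}w$ for each. If one of these iterates $z'$ satisfies $f_\rho(z')\le f_\rho(x)$ and $\|z'-x\|\ge2s$, replace $z$ by $z'$. Otherwise leave the loop.
\item Put $s=\min\{\|z-x\|,\rho/2\}$ and $v=s(z-x)/\|z-x\|$. Return $\bar y=x$, and let $y^+$ minimize $f_\rho$ among $x$ and $T(x\pm\vartheta v)$.
\end{enumerate}

\begin{theorem}\label{thmA}
Let $X$ be $2$-uniformly convex with constant $\kappa$, and let $1<p\le2$. There are $\vartheta,c_0,N_0,M$ and $\alpha>0$, depending only on $p$ and $\kappa$, such that (S1)--(S3) is a local step of quality $\alpha$. With this step, algorithm \eqref{outer} finds an $\epsilon$-solution using $O(\log^4(1/\epsilon))$ evaluations of $T$, $f_\rho$ and the norm. If $X=\ell_p^d$, it is deterministic and takes $O(md\log^5(1/\epsilon))$ operations. The implied constants depend only on $p$ and $\kappa$.
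\end{theorem}

\begin{proof}
The letters $c,C$ denote positive constants depending only on $p$ and $\kappa$, and not on the four parameters. For a base point $x$, write $D=D_x$ and $L=\sum_i\omega_i/r_i(x)\le1/\rho$. By fact (1), $r_i(\cdot)/r_i(x)\in[1/2,3/2]$ on $\B(x,\rho/2)$.

\emph{Step 1: three inequalities.} First, for $u,u'\in\B(0,3)$ and $\theta\in[1/3,2/3]$,
\begin{equation}\label{U}
\theta\|u\|^p+(1-\theta)\|u'\|^p-\|\theta u+(1-\theta)u'\|^p\ge c\|u-u'\|^2.
\end{equation}
The left side is concave in $\theta$ and vanishes at $0$ and $1$, so it suffices to take $\theta=1/2$. Let $a=\|u\|$, $b=\|u'\|$, $t=(a+b)/2$ and $t'=\|(u+u')/2\|\le t$. Since $1<p\le2$, we have $\frac12(a^p+b^p)-t^p\ge c(a-b)^2$ and $t^p-t'^p\ge c(t^2-t'^2)$. By \eqref{2uc}, $\frac14(a-b)^2+t^2-t'^2\ge\frac\kappa4\|u-u'\|^2$. This gives \eqref{U}.

Second, for $w,y\in\B(x,\rho/2)$,
\begin{equation}\label{P}
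f_\rho(Tw)+cL\min\{\|Tw-y\|,\rho\}^2\le f_\rho(y)+CL\|w-y\|^2+2\mu.
\end{equation}
To see this, let $Q=\Phi(\cdot,r(w))$. Between $r_i(y)$ and $r_i(w)$ we have $\partial_r^2\phi_\rho(\|y-a_i\|,r)\le C/r_i(x)$. Taylor's formula at the minimizer $r_i(y)$ and fact (1) yield $Q(y)\le f_\rho(y)+CL\|w-y\|^2$. On $\B(y,\rho)$ the vectors $(\cdot-a_i)/r_i(w)$ have norm at most $3$. Moreover, the midpoint defect of a convex function on a segment does not decrease when the segment is extended. Hence \eqref{U} gives
\[
\tfrac12Q(y)+\tfrac12Q(Tw)-Q\big(\tfrac12(y+Tw)\big)\ge cL\min\{\|Tw-y\|,\rho\}^2 .
\]
As $Q(\frac12(y+Tw))\ge Q(Tw)-\mu$ and $Q(Tw)\ge f_\rho(Tw)$, we get \eqref{P}.

Third, if $\|y-x\|=\|y'-x\|=s\le\rho/2$ and $f_\rho(y),f_\rho(y')\le f_\rho(x)$, then
\begin{equation}\label{thin}
\min_\pm\|(y-x)\pm(y'-x)\|^2\le CD(s)/L .
\end{equation}
Indeed, let $u_i(y)=(y-a_i)/r_i(y)$, a vector of norm at most $1$. The midpoint defect of $\Phi$ between $(x,r(x))$ and $(y,r(y))$ is at most $D(s)$. By \eqref{U} with $\theta=r_i(x)/(r_i(x)+r_i(y))$, it is at least $c\sum_i\omega_ir_i(x)\|u_i(y)-u_i(x)\|^2$. Since
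\[
y-x=r_i(y)\big(u_i(y)-u_i(x)\big)+\big(r_i(y)-r_i(x)\big)u_i(x),
\]
it follows that $\sum_i\frac{\omega_i}{r_i(x)}\operatorname{dist}(y-x,\R u_i(x))^2\le CD(s)$. The same holds for $y'$. Thus, for some $i$, both $y-x$ and $y'-x$ are within $C\sqrt{D(s)/L}$ of $\R u_i(x)$. These two vectors have equal norms, and \eqref{thin} follows.

\emph{Step 2: analysis of (S1).} Take $x=y_j$ as base point. Let $y^s$ minimize $f_\rho$ on $\B(x,s)$, where $s\le\rho/2$. Apply \eqref{P} to $x$ and $x+\theta(y^s-x)$, and optimize over $\theta\in[0,1]$. This gives
\begin{equation}\label{dec}
\Delta_j+2\mu\ge cD(s)\min\{1,D(s)/(Ls^2)\}.
\end{equation}
For $s=\rho/2$ the right side is at least $cD(\rho)^2$. So if $c_0$ is small, $\Delta_j\le\mu$ implies $D(\rho)\le\eta$, and \eqref{local} holds.

Suppose that all $\Delta_j>\mu$. The index required in (S1) exists, for otherwise $f_\rho(y_j)-f_\rho(y_n)$ shrinks by the factor $1-1/M$ at each step, and $\Delta_{n-1}\le4e^{-(n-1)/M}\le\mu$. From now on, $x$ is the point chosen in (S1). The initial length $s_0=\|z-x\|$ satisfies $s_0\ge D(s_0)\ge M\Delta_j>M\mu$. Hence the loop (S2) runs $O(\log(1/\mu))$ times. If it is entered and $M$ is large, \eqref{dec} at $s_0$ and fact (4) give
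\begin{equation}\label{long}
M\mu\le D(s)\le CLs^2/M,\qquad\forall s\ge s_0 .
\end{equation}

\emph{Step 3: analysis of (S2).} We claim that $z$ is replaced whenever $s\le\rho/8$ and $D(3s)<D(\rho)$. Put $\sigma=D(3s)$ and $t=\sqrt{\sigma/L}$. By \eqref{long}, $\sigma\ge M\mu$ and $t\le Cs/\sqrt M$. A minimizer $y^*$ of $f_\rho$ on $\B(x,3s)$ is not a global minimizer, so $\|y^*-x\|=3s$. Applying \eqref{thin} to $z$ and $x+(y^*-x)/3$ shows that one of the inertial points $w_0=x\pm3(z-x)$ satisfies $\|w_0-y^*\|\le Ct$.

Let $w_{j+1}=Tw_j$. Let $k$ be the first $j\in\{1,\dots,N_0\}$ with $f_\rho(w_j)\le f_\rho(x)$, and put $k=N_0+1$ if there is none. Define
\[
d_j=1+\|w_j-y^*\|/t,\qquad\gamma_j=\big(f_\rho(w_j)-f_\rho(w_{j+1})+2\mu\big)/\sigma\ge0 .
\]
If $k>1$, then \eqref{P} gives $f_\rho(w_1)\le f_\rho(y^*)+C\sigma$ and $d_1\le C$. For $M\ge N_0$ we therefore have $\sum_{j=1}^{k-2}\gamma_j\le C$.

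Let $1\le j\le k-2$ and suppose that $\|w_j-y^*\|\le s$, so that $w_j\in\B(x,\rho/2)$. We have $f_\rho(w_j)>f_\rho(y^*)+\sigma$. Inequality \eqref{P} for $w_j$ and $w_j+\theta(y^*-w_j)$ gives $\gamma_j\ge\theta-C\theta^2d_j^2$ for all $\theta\in[0,1]$. Hence $\gamma_j\ge c/d_j^2$. Inequality \eqref{P} with $w=y=w_j$ then gives
\[
d_{j+1}\le d_j+C\sqrt{\gamma_j}\le d_j(1+C\gamma_j).
\]
By induction, $d_j\le C_*$ for all $j\le k-1$, where $C_*$ depends only on $p$ and $\kappa$. Here $M$ is taken so large that $C_*t\le s$ and the minima with $\rho$ in \eqref{P} are inactive. It follows that $(k-2)c/C_*^2\le C$. Thus $k\le N_0$ if $N_0$ is a large constant, chosen before $M$.

If $\|w_k-x\|<2s$, then $f_\rho(w_k)\ge f_\rho(y^*)$. For large $M$, inequality \eqref{P} for $w_{k-1}$ and $y^*$ then gives $\|w_k-y^*\|\le CC_*t<s$, which contradicts $\|y^*-x\|=3s$. So $w_k$ passes the test in (S2), and the claim is proved.

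\emph{Step 4: analysis of (S3).} By the claim, either $s>\rho/8$ or $D(3s)=D(\rho)$. In both cases $D(s)\ge D(\rho)/8$. Note that $f_\rho(x+v)\le f_\rho(x)$. One of the points $y^s$ and $\frac12(y^s+x+v)$ has distance in $[s/4,s]$ from $x$, and both have value at most $f_\rho(x)-D(s)/2$. Moving that point towards $x$, we obtain $y'$ with
\[
\|y'-x\|=s/4,\qquad f_\rho(y')\le f_\rho(x)-D(s)/8 .
\]
By \eqref{thin}, $\|4(y'-x)\mp v\|^2\le CD(s)/L$ for one of the signs. Now \eqref{P} for $x\pm\vartheta v$ and $x+4\vartheta(y'-x)$ gives
\[
f_\rho(x)-f_\rho(y^+)\ge(\vartheta/2-C\vartheta^2)D(s)-2\mu\ge\frac{\vartheta}{32}\big(D(\rho)-\eta\big),
\]
if first $\vartheta$ and then $c_0$ are small. This proves \eqref{local}. The step uses $O(\log(1/\eta))$ evaluations, so Theorem \ref{thmH} gives $O(\log^4(1/\epsilon))$ in total.

\emph{Step 5: the cost in $\ell_p^d$.} Lemma \ref{lemBCL} applies to this space. Put $c_i=\omega_ir_i(w)^{1-p}$, $\bar c=\sum_ic_i$ and $b_j^p=\bar c^{-1}\sum_ic_i|w_j-a_{ij}|^p$, where $j$ now indexes coordinates. By Minkowski's inequality, the minimizer of $t\mapsto\frac1p\sum_ic_i|t-a_{ij}|^p$ lies in $[w_j-2b_j,w_j+2b_j]$. On this interval the derivative is at most $\bar c(3b_j)^{p-1}$ in absolute value. After $k$ bisections in each coordinate, the total error in $\Phi(\cdot,r(w))$ is at most
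\[
12\cdot2^{-k}\bar c\sum_jb_j^p\le12\cdot2^{-k}f(w).
\]
All evaluation points have $f(w)\le5$. We return $w$ itself if it is better. Thus \eqref{inexact} is achieved in $O(md\log(1/\mu))$ operations.
\end{proof}

\begin{remark}
Inequality \eqref{thin} is a Banach space form of the observation in \cite{CLMPS} that only one direction is ill conditioned. Extrapolating along a chord and then correcting by descent steps goes back to the ravine method of Gelfand and Tsetlin \cite{GT}. In contrast to the rule used in \cite{TZL}, the inertial parameters in (S2) exceed $1$ in absolute value.
\end{remark}

For $p>2$ many directions can be ill conditioned, and we need a different local step. Let $X=\ell_p^d$ with $2\le p<\infty$, and let $x$ be the input of the step. We vary the point and the radii together, so that each term of $\Phi$ involves only two variables. Put $N=m+d$, $\Lambda=\log(N/\eta)$ and
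\[
r_i=r_i(x),\quad z_{ij}=x_j-a_{ij},\quad u_{ij}=z_{ij}/r_i,\quad c_i=\omega_ir_i^{1-p},\quad\beta_i=\omega_ie^{-r_i/\rho}/\rho .
\]
Let $g=\nabla\Phi(x,r)\in\R^N$. Its last $m$ entries vanish and $\|g\|_\infty\le1$. For $\xi=(v,\lambda)\in\R^d\times\R^m$, define a symmetric matrix $G$ and a function $E$ by
\begin{align*}
\xi^\top G\xi&=\sum_{i,j}c_i|z_{ij}|^{p-2}(v_j-u_{ij}\lambda_i)^2+\sum_i\beta_i\lambda_i^2+\frac\eta N\|\xi\|_2^2,\\
E(\xi)&=\xi^\top G\xi+\sum_{k=1}^N\chi_k(|\xi_k|)\,\xi_k^2 .
\end{align*}
For the coordinate $v_j$ we take $\chi_k(t)=t^{p-2}\sum_{i:|z_{ij}|<t}c_i$. For the coordinate $\lambda_i$ we take $\chi_k(t)=0$ if $t\le\rho/2$ and $\chi_k(t)=\infty$ otherwise. Each $\chi_k$ is nondecreasing, so
\begin{equation}\label{super}
E(t\xi)\le t^2E(\xi),\qquad0<t\le1.
\end{equation}

Let $\bar G$ be obtained by replacing each $u_{ij}$ by $|u_{ij}|$. It has the same diagonal as $G$, and its off-diagonal entries are $-|G_{kl}|$. Since $c_i|z_{ij}|^{p-2}\le\omega_i/\rho$, both matrices have spectrum in $[\eta/N,2N/\eta]$. Choose $h\in\R^N$ with
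\begin{equation}\label{scale}
1/2\le(\bar Gh)_k\le3/2,\qquad\forall k.
\end{equation}
A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence $h\ge0$ and $\bar G_{kk}h_k\ge1/2$, so that $|\log h_k|=O(\Lambda)$. With $S=\operatorname{diag}(h)$, the matrix $A=SGS$ is diagonally dominant. Put $b=Sg$ and, for $\tau,\theta>0$,
\[
A_\tau=A+\operatorname{diag}\big(h_k^2\chi_k(h_k\tau)\big),\qquad J_{\tau,\theta}=(I+\theta A_\tau)^{-1}.
\]
Coordinates with $\chi_k(h_k\tau)=\infty$ are deleted from $A_\tau$ and $b$, and vectors are extended to them by zero. Let $P_{2\tau}$ be the Euclidean projection onto the cube $\{\|w\|_\infty\le2\tau\}$. The resolvent step computes
\begin{equation}\label{res}
\left\{\begin{array}{l}
w_{\tau,\theta}=P_{2\tau}(-\theta J_{\tau,\theta}b),\\
(v_{\tau,\theta},\lambda_{\tau,\theta})=\frac12SJ_{\tau,\theta}w_{\tau,\theta},\\
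y_{\tau,\theta}=x+(C_0p)^{-2}v_{\tau,\theta},
\end{array}\right.
\end{equation}
for all integer powers of two with $|\log\tau|\le C_1\Lambda$ and $|\log\theta|\le C_2p\Lambda$. It returns $\bar y=x$, and $y^+$ minimizes $f_\rho$ among $x$ and the points $y_{\tau,\theta}$.

\begin{theorem}\label{thmB}
Let $X=\ell_p^d$ with $2\le p<\infty$. There are absolute constants $C_0,C_1,C_2,c>0$ such that \eqref{res} is a local step of quality $c/(p^3\Lambda^2)$. With this step, algorithm \eqref{outer} finds an $\epsilon$-solution in an expected number of
\[
O\big(md\,(p\log(md/\epsilon))^{C}\big)
\]
operations, where $C$ and the implied constant are absolute.
\end{theorem}

\begin{proof}
All constants in this proof are absolute. If $D:=D_x(\rho)\le\eta$, then \eqref{local} is trivial. So we assume $D>\eta$ in Steps 1--3.

\emph{Step 1: $E$ is a model for $\Phi$.} Let $V(\xi)=\Phi(x+v,r+\lambda)-f_\rho(x)-g^\top\xi$. We show that, for large $C_0$,
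\begin{equation}\label{model}
E(\xi/C_0)\le V(\xi)+\frac\eta N\|\xi\|_2^2\quad\text{and}\quad V\big(\xi/(C_0p)\big)\le E(\xi),\qquad\text{if }\|\lambda\|_\infty\le\rho/2.
\end{equation}
Let $B(u,t)=(p-1)t^2\int_0^1(1-s)|u+st|^{p-2}ds$ be the first order Taylor remainder of $|\cdot|^p/p$ at $u$. Direct calculation gives
\[
V(\xi)=\sum_{i,j}\omega_i(r_i+\lambda_i)\,B\Big(u_{ij},\frac{v_j-u_{ij}\lambda_i}{r_i+\lambda_i}\Big)+\frac{e\rho^2}q\sum_i\beta_i\Big(e^{-\lambda_i/\rho}-1+\frac{\lambda_i}\rho\Big).
\]
The second sum is within constant factors of $\sum_i\beta_i\lambda_i^2$. For the first we use
\begin{equation}\label{scalar}
c\,t^2\max\{|u|,|t|/4\}^{p-2}\le B(u,t)\le p\,t^2(|u|+|t|)^{p-2}.
\end{equation}
The lower bound follows by integrating over $[0,1/(4p)]$ if $|t|\le4|u|$, and over $[1/2,1]$ otherwise.

Note that $|\lambda_i|\le r_i/2$ and $|u_{ij}\lambda_i|\le|z_{ij}|/2$. By \eqref{scalar}, the $(i,j)$ term of $V(\xi)$ is at least $c\,c_i|z_{ij}|^{p-2}(v_j-u_{ij}\lambda_i)^2$. If $|v_j|>|z_{ij}|$, the second argument of $B$ has modulus at least $|v_j|/(3r_i)$, so this term is also at least $c\,c_i(|v_j|/12)^p$. This proves the first inequality in \eqref{model}.

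At $\xi/(C_0p)$, the second argument $t$ of $B$ satisfies $|t|\le2|v_j-u_{ij}\lambda_i|/(C_0pr_i)$. Hence $|u_{ij}|+|t|\le(1+1/p)\max\{|z_{ij}|,|v_j|\}/r_i$. The $(i,j)$ term is then at most
\[
CC_0^{-2}c_i\max\{|z_{ij}|,|v_j|\}^{p-2}(v_j-u_{ij}\lambda_i)^2,
\]
which is at most $CC_0^{-2}c_i|v_j|^p$ when $|v_j|>|z_{ij}|$. This proves the second inequality.

Now let $x+v$ minimize $f_\rho$ on $\B(x,\rho/2)$, and let $\lambda=r(x+v)-r$. Then $\|\xi\|_\infty\le\rho/2$ by fact (1), and $g^\top\xi+V(\xi)=-D_x(\rho/2)\le-D/2$. By \eqref{model}, $g^\top\xi+E(\xi/C_0)\le-D/4$. By \eqref{super}, the vector $\zeta=S^{-1}\xi/C_0^2$ satisfies
\begin{equation}\label{gain}
b^\top\zeta+E(S\zeta)\le-D/(4C_0^2).
\end{equation}

\emph{Step 2: truncation.} Let $\pi_\tau(t)=\operatorname{sign}(t)\min\{\tau,(|t|-\tau)_+\}$, and put $\zeta^\tau=\pi_\tau(\zeta)$ coordinatewise. Since $\|\zeta\|_\infty$ and $\|b\|_1$ are at most $e^{O(\Lambda)}$, for large $C_1$ we have
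\[
\Big|b^\top\Big(\zeta-\sum_\tau\zeta^\tau\Big)\Big|\le\frac{\eta}{8C_0^2}.
\]
The functions $\pi_\tau$ are odd and nondecreasing, and their sum is $1$-Lipschitz. Therefore
\[
\sum_\tau\big(\pi_\tau(s)\pm\pi_\tau(t)\big)^2\le(s\pm t)^2,\qquad\forall s,t\in\R .
\]
By diagonal dominance, $\zeta^\top A\zeta$ is a nonnegative combination of the squares $(\zeta_k\pm\zeta_l)^2$ and $\zeta_k^2$. Also, $\zeta_k^\tau\ne0$ implies $\chi_k(h_k\tau)\le\chi_k(h_k|\zeta_k|)<\infty$. Thus $\zeta^\tau$ vanishes on the deleted coordinates, and $\sum_\tau(\zeta^\tau)^\top A_\tau\zeta^\tau\le E(S\zeta)$. By \eqref{gain}, one of the $O(\Lambda)$ values of $\tau$ satisfies
\begin{equation}\label{gain2}
b^\top\zeta^\tau+(\zeta^\tau)^\top A_\tau\zeta^\tau\le-cD/\Lambda .
\end{equation}

\emph{Step 3: resolvents.} Fix this $\tau$ and write $J_\theta=J_{\tau,\theta}$. The matrix $A_\tau$ is diagonally dominant. Looking at a coordinate of largest modulus gives $\|(I+\theta A_\tau)w\|_\infty\ge\|w\|_\infty$, so $J_\theta$ is nonexpansive in the maximum norm. Hence the vectors $w^\theta=(I-J_{\theta/2})\zeta^\tau$ satisfy $\|w^\theta\|_\infty\le2\tau$.

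By the resolvent identity $J_\theta(I-J_{\theta/2})=J_{\theta/2}-J_\theta$, the following sum telescopes:
\[
\sum_\theta J_\theta w^\theta=(J_{\theta_{\min}/2}-J_{\theta_{\max}})\zeta^\tau .
\]
The norms of $A_\tau$ and $A_\tau^{-1}$ are at most $e^{O(p\Lambda)}$. For large $C_2$, replacing $\zeta^\tau$ by this sum thus changes $b^\top\zeta^\tau$ by at most half of the gain in \eqref{gain2}. Next, for every eigenvalue $a$ of $A_\tau$,
\[
\sum_\theta\frac1{2\theta}\Big(\frac{\theta a/2}{1+\theta a/2}\Big)^2\le\frac a4\sum_\theta\min\Big\{\frac{\theta a}2,\frac2{\theta a}\Big\}\le a .
\]
So $\sum_\theta\|w^\theta\|_2^2/(2\theta)\le(\zeta^\tau)^\top A_\tau\zeta^\tau$. Consequently, for one of the $O(p\Lambda)$ values of $\theta$, the function
\[
\Gamma(w)=(J_\theta b)^\top w+\|w\|_2^2/(2\theta)
\]
satisfies $\Gamma(w^\theta)\le-cD/(p\Lambda^2)$. The vector $w_{\tau,\theta}$ minimizes $\Gamma$ on the cube, so it satisfies the same bound.

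Put $\zeta'=\frac12J_\theta w_{\tau,\theta}$ and $\xi'=S\zeta'$. Since $\|\zeta'\|_\infty\le\tau$, monotonicity of the $\chi_k$ gives
\[
E(\xi')\le\zeta'^\top A_\tau\zeta'\le\|w_{\tau,\theta}\|_2^2/(16\theta).
\]
Hence $g^\top\xi'+E(\xi')\le\frac12\Gamma(w_{\tau,\theta})$. As $E(\xi')<\infty$, we have $\|\lambda_{\tau,\theta}\|_\infty\le\rho/2$. Using $f_\rho\le\Phi(\cdot,r')$ for every $r'$, together with \eqref{model} and \eqref{super}, we conclude that
\[
f_\rho(y_{\tau,\theta})-f_\rho(x)\le\frac{g^\top\xi'}{(C_0p)^2}+V\Big(\frac{\xi'}{(C_0p)^2}\Big)\le\frac{g^\top\xi'+E(\xi')}{(C_0p)^2}\le-\alpha D,\qquad\alpha=\frac{c}{p^3\Lambda^2}.
\]
Since $f_\rho$ is $1$-Lipschitz, \eqref{local} still holds if each $y_{\tau,\theta}$ is computed with error at most $\alpha\eta$.

\emph{Step 4: the cost.} All matrices above have $O(md)$ nonzero entries. Their norms and the norms of their inverses are at most $e^{O(p\Lambda)}$. We use Lemma \ref{lemST} with $\delta=e^{-Cp\Lambda}$ for a large $C$, check the residual, and repeat the call if the check fails. This gives a guaranteed accuracy at an expected cost of $md(p\Lambda)^{O(1)}$ for each diagonally dominant system.

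To find $h$, call a vector \emph{$t$-admissible} if it satisfies \eqref{scale} with $\bar G+tI$ in place of $\bar G$. For $t=4N^2/\eta$, the vector $\mathbf1/t$ is $t$-admissible. A $t$-admissible vector scales $\bar G+tI$ to a diagonally dominant matrix, so we can solve systems with $\bar G+tI$. Let $t'=t/2$ if $t>\eta/N$, and $t'=0$ otherwise. Then
\[
\tfrac12(\bar G+tI)\preceq\bar G+t'I\preceq\bar G+tI .
\]
Hence $O(\Lambda)$ Richardson iterations for $(\bar G+t'I)h=\mathbf1$, preconditioned by $\bar G+tI$, give a $t'$-admissible vector. After $O(\Lambda)$ repetitions we reach \eqref{scale}.

Finally, there are $O(p\Lambda^2)$ pairs $(\tau,\theta)$. Each needs two linear systems and $O(md)$ further operations. Since $P_{2\tau}$ is nonexpansive, errors are amplified by at most $e^{O(p\Lambda)}$, so the accuracy $\alpha\eta$ is attained. A local step thus costs $md(p\Lambda)^{O(1)}$ expected operations. As $\Lambda=O(\log(md/\epsilon))$, Theorem \ref{thmH} gives the stated bound.
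\end{proof}

\begin{remark}
Two-sided models based on bounds like \eqref{scalar} were used for $\ell_p$ regression in \cite{AKPS}. The computation of $h$ follows \cite{AJSS}. Laplacian quadratic problems with box constraints or separable convex terms were solved by other means in \cite{CMTV,CPW}. Step 2 is Maz'ya's truncation method \cite{Mz}, and Step 3 is a Littlewood--Paley decomposition.
\end{remark}

\section{Examples}\label{sec3}
In this section, two exact examples show that Theorem \ref{thmA} needs both extrapolation and the restriction on the space. A \emph{Weiszfeld scheme} starts from the centroid $x_0$ and evaluates mappings $T_\rho$ exactly, with any $\rho>0$ at each evaluation. Each evaluation point, and the output, is a linear combination of $x_0$ and the values found so far. The coefficients may depend on the data in any way. This class contains the algorithm of Theorem \ref{thmA} with $T=T_\rho$. It also contains \eqref{TZL} with $T=T_{\rho_n}$, $x_{-1}=x_0$, $u$ a multiple of $x_0$ and arbitrary real parameters.

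\medskip
\noindent\textbf{Example 3.1.} \emph{For fixed $1<p<\infty$, Weiszfeld schemes that use only convex combinations need order $1/\epsilon$ evaluations, even for two points on the line.}

Let $\epsilon$ be small. Take $a_1=0$ and $a_2=1$ with weights $\frac12-\epsilon$ and $\frac12+\epsilon$. On $[0,1]$ we have $f(x)-f^*=2\epsilon(1-x)$ and $f^*<1/2$. So an $\epsilon$-solution satisfies $x\ge3/4$. By \eqref{Trho} and fact (1), for $w\in(0,1)$,
\[
\frac{T_\rho w}{1-T_\rho w}=\Big(\frac{1+2\epsilon}{1-2\epsilon}\Big)^{\frac1{p-1}}\frac{R_\rho(w)}{R_\rho(1-w)}\le\Big(\frac{1+2\epsilon}{1-2\epsilon}\Big)^{\frac1{p-1}}\max\Big\{1,\frac w{1-w}\Big\}.
\]
The largest available value of $x/(1-x)$ starts at $1+O(\epsilon)$ and must reach $3$. Each evaluation multiplies it by at most $e^{O(\epsilon/(p-1))}$, and the claim follows.

\medskip
\noindent\textbf{Example 3.2.} \emph{Let $2<p<\infty$. There is $c_p>0$ such that, for all small $\epsilon$, some instance in a space $\ell_p^d$ forces every Weiszfeld scheme to make at least $c_p\epsilon^{-(p-2)/(2p+2)}$ evaluations.}

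Let $d=n+1$, let $e_1,\dots,e_d$ be the unit vectors, and put $X_k=\operatorname{span}\{e_1,\dots,e_k\}$. Set
\[
b_j=e_j+e_{j+1},\qquad\tau=(48\cdot2^pn^3)^{-1/(p-2)}\le\tfrac12,\qquad\gamma=\tau/(8n).
\]
Up to normalization of the weights, the objective is
\[
F(x)=2\gamma\|x-e_1\|+\sum_{j=1}^n\big(\|x+b_j\|+\|x-b_j\|\big).
\]
The centroid lies in $X_1$. If $w\in X_k$ with $k\ge1$ and $j>k$, then $b_j$ and $-b_j$ are equidistant from $w$. So the function minimized in \eqref{Trho} is even in each coordinate of index at least $k+2$, and $T_\rho w\in X_{k+1}$. With fewer than $n$ evaluations, the output therefore lies in $X_n$.

Let $a=(4^{-1/q}-\gamma^2)^{1/2}\ge2^{-1/q}-2\gamma^2$. Since $q<2$, the vectors $(a\pm\gamma,a\mp\gamma)$ have $\ell_q$ norm at most $1$. H\"older's inequality gives
\[
\|b_j+x\|+\|b_j-x\|\ge4a+2\gamma(x_j-x_{j+1})\ge2\|b_j\|-8\gamma^2+2\gamma(x_j-x_{j+1}).
\]
Summing over $j$ and using $\|x-e_1\|\ge1-x_1$, we obtain
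\[
F(x)\ge F(0)-8n\gamma^2=F(0)-\gamma\tau,\qquad\forall x\in X_n .
\]
On the other hand, $(s^p+t)^{1/p}\le s+2^pt$ for $s\ge1/2$ and $t\ge0$. At $x=\tau\mathbf1$ this gives $\|x\pm b_j\|\le(1\pm\tau)\|b_j\|+n(2\tau)^p$ and $\|x-e_1\|\le1-\tau+n(2\tau)^p$. Hence
\[
F(\tau\mathbf1)\le F(0)-2\gamma\tau+3n^2(2\tau)^p=F(0)-\tfrac32\gamma\tau .
\]
As $F(0)\le3n$, every point of $X_n$ has relative error at least $\tau^2/(48n^2)$. This is a constant multiple of $n^{-(2p+2)/(p-2)}$. Taking the largest $n$ for which it exceeds $\epsilon$ proves the claim.

\begin{remark}
Let $1<p<\infty$. By Theorem \ref{thmA} and Example 3.2, Weiszfeld schemes in the spaces $\ell_p^d$ admit a bound that is polynomial in $\log(1/\epsilon)$ and independent of $m$, $d$ and the data if and only if $p\le2$.
\end{remark}

\section{Conclusions}
For every fixed $1<p<\infty$, the Fermat--Weber problem in $\ell_p^d$ can be solved to high accuracy in a nearly linear number of real operations, deterministically for $p\le2$ and in expectation for $p>2$. In $2$-uniformly convex spaces, inertial extrapolation of the smoothed Weiszfeld mapping gives a polylogarithmic number of evaluations, which convex combinations cannot achieve. For $p>2$ no choice of inertial parameters gives such a bound independently of the dimension, and resolvents take their place. Our constants and logarithmic exponents are large, and for $p=2$ the running time does not improve on Theorem \ref{CL}. We have not tested the algorithms numerically.

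\end{document}
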